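# Sharp Regret Bounds and Optimal Algorithms for Self-directed Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner predicts the labels of a pool of examples in an order of its own choosing. For halfspaces on $n$ random points in $\mathbb R^d$, predicting confident examples first is known to reduce the number of mistakes from $\Theta(d\log n)$ to $O(d\log\log n)$ when the labels are clean. This work determines what remains of the advantage when each label is flipped with probability $\eta$. We show that the optimal regret is
$$(1+o(1))\,\frac{(d-1)\ln(n/d)}{\ln\frac{1-\eta}{\eta}}$$
as $n/d\to\infty$, uniformly over $d\ge2$. Thus any constant amount of noise restores the logarithmic rate. We approach the exact constant in time linear in the size of the pool. The algorithm predicts only above a high confidence threshold, and it reweights old labels as its estimate improves. Reversing the acceptance rule gives a polynomial-time active learner that operates at the capacity of the noise channel. Finally, we show that for every concept class, ordering improves the regret under constant noise by at most a constant factor, up to an additive constant.

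## 1 Introduction

Many learning systems decide which example to handle next. A marketer chooses which customer to approach, and an annotation tool chooses which item to propose for review. A natural policy is to start with the examples on which the current model is confident and postpone the rest. The feedback in such applications is rarely clean, so it matters whether the benefit of this policy survives noise.

Self-directed learning [12] formalizes the choice of order. Diakonikolas, Kontonis, Tzamos and Zarifis [10] asked whether it can bypass the $\Omega(d\log n)$ mistakes that a random or adversarial order forces for halfspaces. They showed that $O(d\log\log n)$ mistakes suffice on a random spherical pool with clean labels. Their argument treats one confident mistake as strong evidence about the target. With noise, almost every confident mistake is a flipped label. Can the logarithmic barrier still be bypassed? If it cannot, what is the best possible regret? Can an efficient algorithm attain it, given that the informative mistakes are hidden among many more uninformative ones?

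**Contributions.** We answer these questions for random classification noise.

- **Exact regret for halfspaces:** We prove matching lower and upper bounds, including the leading constant, for every noise rate and every dimension (Theorems 3.1 and 3.2). The learner uses $O(nd)$ operations. To our knowledge, even the order of growth in $n$ was previously unknown.

- **Thresholds and label reuse:** We give an iterative routine that converts the full mutual information of each accepted label into accuracy (Theorem 4.3). Accepting confident points yields the optimal regret. Accepting uncertain points yields the optimal constant for active learning in high dimension (Theorem 4.7).

- **General classes:** For any class on any pool, one metric entropy quantity governs the noisy regret, whether the learner or an adversary chooses the order (Theorem 5.1).

### 1.1 Prior Art

Self-directed learning was studied in [12, 5], and its noiseless mistake bound is characterized in [9]. That paper also gives an agnostic regret bound, which is $O(\sqrt{dn\log n})$ for halfspaces. One-sided feedback is considered in [8]. The closest work to ours is [10], which treats clean labels. Under constant noise, exponential weights give regret $O(d\log n)$ in any order, at a cost of $n^{O(d)}$ time.

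Noisy search in one dimension can be done at channel capacity [14, 7]. For halfspaces, efficient active learners are optimal up to constant or logarithmic factors [22, 24], and they localize around the current boundary [2]. Cui, Saglietti and Zdeborová [26] study active learning by message passing, using statistical physics and experiments.

Our proofs use several existing ideas. The lower bound applies Verdú's converse for capacity per unit cost [19]. Oymak and Gulcu [17] compute the co-tangent after a thresholded averaging step on a fresh Gaussian batch, by splitting the average into a signal coordinate and an isotropic remainder. We use this computation in each stage. To handle reused data, we use Gaussian conditioning [6, 4] and an orthogonalized form [16] of approximate message passing [18]. Lemma 4.2 is an identity of I-MMSE type [13], and our geometric schedule is analogous to the power allocation and spatial coupling of sparse superposition codes [15, 3]. Checking and repeating unreliable steps is standard in feedback coding and noisy search [21, 11]. The entropy argument of Section 5 follows the pattern of [23].

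## 2 Problem setup

Logarithms are natural, and $h$ is the binary entropy. We write $\varphi$ and $Q$ for the standard normal density and upper tail, and $\cot(a,b)$ for the co-tangent of the angle between two vectors. For a noise rate $\eta\in(0,1/2)$, set
$$\lambda=\ln\frac{1-\eta}{\eta},\qquad D=\mathrm{KL}(1-\eta\,\|\,\eta)=(1-2\eta)\lambda .$$

The pool consists of i.i.d. points $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, where $n\ge d\ge2$. This is equivalent to the spherical model of [10], since the learner can attach independent radii to the points. The target is a unit vector $w^*$, and $\theta(w)$ denotes the angle between $w$ and $w^*$. The *clean label* of $x_i$ is $\mathrm{sgn}\langle w^*,x_i\rangle$. Its *observed label* is $y_i=\xi_i\,\mathrm{sgn}\langle w^*,x_i\rangle$, where the $\xi_i$ are independent signs with $\mathbb P(\xi_i=-1)=\eta$.

The learner knows the pool and $\eta$. It repeats two steps until every point is labeled.

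- **Step 1: Choose and predict.** Select a point that has not been labeled and predict its label.
- **Step 2: Observe.** Receive the observed label of that point.

A *mistake* is a prediction that differs from the observed label. A *clean error* is a prediction that differs from the clean label. If $M$ is the number of clean errors, the regret against the target is
$$\mathrm{Reg}=\mathbb E[\text{mistakes}]-\eta n=(1-2\eta)\,\mathbb E M,\qquad\text{so that}\qquad \lambda\,\mathrm{Reg}=D\,\mathbb EM. \tag{2.1}$$
Let $\mathrm{Reg}^*(n,d,\eta)$ be the minimax regret over randomized learners and targets. Running times count real arithmetic operations, random draws, and evaluations of elementary functions and of $Q$.

## 3 Understanding Self-directed Learning for Noisy Halfspaces

Our first result holds for every learner, however much computation it uses.

**Theorem 3.1 (Non-asymptotic lower bound).** There is an absolute constant $C$ such that, for all $n\ge d\ge2$ and $\eta\in(0,1/2)$,
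$$\mathrm{Reg}^*(n,d,\eta)\ \ge\ \frac{d-1}{\lambda}\Big(\ln\frac nd-\ln\ln\frac{en}{d}-\ln\big(C(1+1/D)\big)\Big).$$

The proof compares the real feedback with a world in which every prediction is correct before noise is applied. The two worlds differ only at clean errors, and each clean error contributes $D$ nats of divergence. On the other hand, labeling the pool accurately requires about $(d-1)\ln(n/d)$ nats of information about the target.

In particular, for $\eta\le1/4$ and large $n\ge d^2$, regret $O(d\log\log n)$ is possible only if $\eta\le n^{-\Omega(1/\log\log n)}$. The next theorem shows that the leading term of the lower bound is attainable.

**Theorem 3.2 (Optimal regret in linear time).** Fix $\eta\in(0,1/2)$ and $\varepsilon>0$. There are a constant $C$ and a learner using at most $Cnd$ operations such that, for all $n\ge d\ge2$ and every target,
$$\mathrm{Reg}\ \le\ (1+\varepsilon)\frac{(d-1)\ln(n/d)}{\lambda}+Cd .$$

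For fixed $\eta$, the two theorems give
$$\lim_{n/d\to\infty}\ \frac{\mathrm{Reg}^*(n,d,\eta)}{(d-1)\ln(n/d)}=\frac1\lambda\qquad\text{uniformly over }d\ge2 .$$
The limit covers fixed $d$ as well as pools that are only slightly superlinear in $d$. In neither case does computational efficiency affect the leading constant.

## 4 Algorithmic Insights: The Roles of Thresholding and Label Reuse

Suppose the learner holds a unit vector $w$ with $\theta(w)<\pi/2$. Fix a scale $r\le1$ and write
$$x=rs\,w+g,\qquad \frac{w^*}{\cos\theta(w)}=w+ru,\qquad g,u\in w^\perp .$$
Then $\|u\|=\tan\theta(w)/r$, and the clean label of $x$ is $\mathrm{sgn}(s+\langle g,u\rangle)$. Keep each fresh pool point with probability $1(|s|\le B)\,\varphi(rB)/\varphi(rs)$. A fraction $2rB\varphi(rB)$ of the points is kept in expectation, and the kept points follow the model below with $k=d-1$.

**Definition 4.1 (Local sample).** A local sample of width $B$ with hidden vector $u\in\mathbb R^k$ consists of i.i.d. pairs $(s,g)$, where $s\sim\mathrm{Unif}[-B,B]$ and $g\sim\mathcal N(0,I_k)$ are independent. The observed label of $(s,g)$ is $\xi\,\mathrm{sgn}(s+\langle g,u\rangle)$.

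### 4.1 The Value of an Accepted Label

Suppose a point has estimated margin $x$, measured in standard deviations of a Gaussian estimation error. The probability of a positive label and the Fisher information of the label are
$$p(x)=\eta+(1-2\eta)Q(-x),\qquad F(x)=\frac{p'(x)^2}{p(x)(1-p(x))}.$$
We accept the point when $x\in\mathcal A$, where $\mathcal A$ is either $\{|x|\ge\Gamma\}$ or $\{|x|\le\Gamma\}$ for some $\Gamma>0$. Define
$$\mathrm{Err}(\mathcal A)=\int_{\mathcal A}Q(|x|)\,dx,\qquad \mathrm{Info}(\mathcal A)=\int_{\mathcal A}\big(h(p(x))-h(\eta)\big)\,dx .$$
With $Z\sim\mathcal N(0,1)$, also define
$$\psi(\tau)=\int_{\mathcal A}\mathbb E\,F\big(e^\tau x+\sqrt{e^{2\tau}-1}\,Z\big)\,dx .$$
This is the Fisher information of the accepted labels after the estimation error has shrunk by a factor $e^\tau$.

**Lemma 4.2 (Information is released over time).** The function $\psi$ is positive and continuous on $[0,\infty)$, and $\int_0^\infty\psi=\mathrm{Info}(\mathcal A)$. Moreover,
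$$\lim_{\Gamma\to\infty}\frac{\mathrm{Info}(\{|x|\ge\Gamma\})}{\mathrm{Err}(\{|x|\ge\Gamma\})}=D,\qquad \lim_{\Gamma\to0}\frac{\mathrm{Info}(\{|x|\le\Gamma\})}{2\Gamma}=\ln2-h(\eta).$$

A high threshold therefore collects the $D$ nats per clean error that the lower bound allows. Almost none of this is usable on arrival: since $F\le C_\eta\varphi^2$, the ratio $\psi(0)/\mathrm{Err}(\mathcal A)$ tends to zero as $\Gamma\to\infty$. A label becomes useful later, when the estimated boundary passes close to its point. Our routine overlaps batches accepted at many scales, so that old batches drive progress while new ones are collected.

### 4.2 Extracting the Full Information

The routine takes a local sample of $N=\lceil\alpha k\rceil$ points. Let $G\in\mathbb R^{N\times k}$ have the vectors $g$ as rows. Given a step $\gamma>0$ and a number of stages $T$, put
$$\sigma_t=e^{-\gamma t},\qquad a_t=\sqrt{\sigma_{t-1}^2-\sigma_t^2},\qquad \mu_t=\sqrt{(\sigma_{t+1}^{-2}-\sigma_t^{-2})/\alpha}.$$
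Each point independently receives a random stage $b\in\{0,\dots,T-1\}$ and uniform random signs $\omega_0,\dots,\omega_{T-1}$. The law of $b$ and the constants $\alpha,B,\gamma,T,\Delta_t$ are specified in Appendix B.2. None of them depends on $k$.

Below, $s,\omega_t,z_t,W_t,S_t,f_t$ are vectors with one entry per point. For $t=0,\dots,T-1$, the routine performs three steps.

- **Step 1: Predict.** Set $W_t=s+\sum_{j=1}^ta_jz_j$. For every point with $b=t$ and $W_t/\sigma_t\in\mathcal A$, predict $\mathrm{sgn}(W_t)$ and observe $y$.

- **Step 2: Reweight.** Set $S_t=\dfrac{y\,p'(W_t/\sigma_t)}{\sigma_t\,p(yW_t/\sigma_t)}$ on all points labeled so far, and $S_t=0$ on the others. Set
$$f_t=\frac{\mu_t}{\Delta_t}\Big(S_t-\sum_{j<t}\mu_jf_j\Big)+\sqrt{1-\frac{\mu_t^2}{\Delta_t}}\;\omega_t. \tag{4.1}$$

- **Step 3: Average.** Let $P_t$ project onto the orthogonal complement of $f_0,\dots,f_{t-1}$, and let $q_t=P_tf_t/\|P_tf_t\|$. Let $v_{t+1}$ be the normalized component of $G^\top q_t$ orthogonal to $v_1,\dots,v_t$. Set
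$$z_{t+1}=P_{t+1}Gv_{t+1}+a_{t+1}\sum_{j\le t}\mu_jf_j. \tag{4.2}$$

The output is $\hat u=\sum_{j=1}^Ta_jv_j$. If a vector to be normalized is zero, the routine stops and outputs $0$. The correction (4.2) removes the effect of a point's own weight on its estimated margin. The random signs in (4.1) hold progress to the schedule $\sigma_t$.

**Theorem 4.3 (Accuracy at the information rate).** Fix $\eta$, $\mathcal A$ and $\varepsilon>0$. There is a constant $C_1$ such that, for every $K\ge2$, the parameters can be chosen to give the following. Along any sequence of local samples with $k\to\infty$ and $\|u\|\to1$, we have $\mathbb P(\|\hat u-u\|\le1/K)\to1$ and
$$\limsup\frac{\mathbb E[\text{clean errors}]}{k}\le\mathrm{Err}(\mathcal A)\Big(\frac{(1+\varepsilon)\ln K}{\mathrm{Info}(\mathcal A)}+C_1\Big).$$
The same bound holds for the number of predictions, with $\mathrm{Err}(\mathcal A)$ replaced by the length of $\mathcal A$.

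### 4.3 From One Scale to the Whole Pool

We use the routine through the following interface.

**Definition 4.4 (Contraction).** A contraction with parameters $(K,L,\delta,M_0,M_1)$ takes a unit vector $w$, a scale $\rho\le1/16$, and a fresh block of $O(d/\rho)$ pool points. It spends $O(d)$ operations per point, makes at most $M_1$ predictions, and returns a unit vector $w'$ within angle $2\rho$ of $w$. If $\theta(w)\le\rho$, it makes at most $M_0$ clean errors in expectation, and $\theta(w')\le\rho/(KL)$ with probability at least $1-\delta$.

The hidden constants may depend on $\eta,\varepsilon,K,L,\delta$. In part (b) below they may also depend on $d$.

**Lemma 4.5 (Optimal contractions).** Fix $\eta$ and $\varepsilon>0$, and put $M_0=(1+\varepsilon)(d-1)\ln K/D$.

(a) For every large enough $K$ there is $C_K$ such that, for every $\delta>0$ and all large enough $d$, there is a contraction with parameters $(K,4,\delta,M_0,C_Kd)$.

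(b) For every fixed $d\ge2$ and all large enough $K$, there is a contraction with parameters $(K,\lceil\ln K\rceil,K^{-5},M_0,K^3)$.

The number of scales grows with $n$, so some contractions will fail. We repair failures by retesting the current vector at all coarser scales. These tests use confident points and cause few clean errors.

**Lemma 4.6 (Iteration).** Suppose there is a contraction with $K\ge16$, $L\ge4$ and $\delta\le(KL)^{-4}$. Put $M_2=M_1+(KL)^2(d+\ln(1/\delta))$. Then a learner using $O(nd)$ operations achieves
$$\mathbb EM\le\Big[M_0+C_\eta\Big(\frac{\ln(1/\delta)}{L}+\delta M_2\Big)\Big]\frac{\ln(n/d)}{\ln K}+O(d),$$
where $C_\eta$ depends only on $\eta$.

### 4.4 Active Learning at Channel Capacity

An active learner pays for every label it requests and only needs to output a good halfspace. Accepting the least confident points gives the optimal constant for this problem.

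**Theorem 4.7 (Optimal label complexity).** Fix $\eta$ and $\varepsilon\in(0,1)$. There are $C,d_0$ such that the following holds for $d\ge d_0$ and $\Lambda=\ln(1/\theta_0)\ge2$. Given a Gaussian pool of $Cd\Lambda/\theta_0$ points, a polynomial-time learner returns $w$ with $\theta(w)\le\theta_0$ with probability at least $1-\varepsilon$. Its expected number of labels is at most
$$(1+\varepsilon)\frac{(d-1)\Lambda}{\ln2-h(\eta)}+C(d+\Lambda\ln\Lambda).$$
Any learner with this accuracy guarantee needs at least $\big((1-\varepsilon)(d-1)\Lambda-\ln2\big)/(\ln2-h(\eta))$ labels in expectation for some target.

## 5 Statistical Insights Beyond Halfspaces

The limited value of ordering under noise is a general fact. Let $\mathcal H\subseteq\{\pm1\}^n$ be any nonempty class of labelings of a known pool. Let $\mathcal N(r)$ be the smallest size of a subset of $\mathcal H$ that covers $\mathcal H$ within Hamming distance $r$, and define
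$$\Psi=\min_{r\ge0}\ \{Dr+\ln\mathcal N(r)\}.$$
Let $\mathrm{Reg}_{\rm self}$ be the minimax regret when the learner chooses the order. Let $\mathrm{Reg}_{\rm adv}$ be the minimax regret when an adaptive adversary chooses it without seeing unrevealed noise.

**Theorem 5.1 (Ordering under noise).** For every class and every $\eta\in(0,1/2)$,
$$\frac{\Psi-\ln4}{6\lambda}\le\mathrm{Reg}_{\rm self}\le\mathrm{Reg}_{\rm adv}\le\frac{2\Psi}{1-2\eta}.$$

Apart from the additive constant, the two ends differ by the factor $12\lambda/(1-2\eta)=O(\log(1/\eta))$. Unbounded gains from ordering therefore require the noise rate to vanish.

## 6 Conclusions

We determined the leading term of the regret for self-directed learning of halfspaces under random classification noise, and approached it in linear time. The optimal learner combines a high acceptance threshold with repeated use of old labels. Our upper bounds assume a fixed, known noise rate and a rotation-invariant pool, and we have not optimized their additive constants. The second-order term remains open, as does the exact constant for efficient learning under Massart noise.

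## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.

[2] M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.

[3] J. Barbier, M. Dia and N. Macris. Universal sparse superposition codes with spatial coupling and GAMP decoding. *IEEE Trans. Inf. Theory*, 2019.

[4] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[5] S. Ben-David, E. Kushilevitz and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.

[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[7] M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.

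[8] T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

[9] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. *ALT*, 2024.

[10] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Self-directed linear classification. *COLT*, 2023.

[11] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[12] S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[14] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

[15] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inf. Theory*, 2014.

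[16] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv preprint, 2022.

[17] S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

[18] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.

[19] S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory*, 1979.

[22] S. Yan and C. Zhang. Revisiting perceptron: efficient and label-optimal learning of halfspaces. *NeurIPS*, 2017.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

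[24] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.

[25] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.

[26] H. Cui, L. Saglietti and L. Zdeborová. Large deviations for the perceptron model and consequences for active learning. *MSML*, 2020.

## A Proofs for Section 3

**Lemma A.1 (Information per clean error).** Let the target be random and independent of the pool and of the learner's random seed. For any class and any learner,
$$I(\text{target};\text{transcript}\mid\text{pool},\text{seed})\le D\,\mathbb EM .$$

**Proof.** Fix the pool and the seed. The transcript is then determined by the bits that record which rounds were mistakes. Given the target and the past, the next bit is Bernoulli$(1-\eta)$ if the prediction is a clean error, and Bernoulli$(\eta)$ otherwise. By the chain rule, the divergence of the record from i.i.d. Bernoulli$(\eta)$ bits is $D$ times the conditional expectation of $M$. Mutual information is at most the average divergence from any fixed law. ∎

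### A.1 Proof of Theorem 3.1

Draw $w^*$ uniformly from the sphere. Put $k=d-1$ and $m=\mathbb EM$. Let $\hat w$ be a unit vector whose labeling of the pool is closest to the learner's predictions. Then $\hat w$ and $w^*$ disagree on at most $2M$ pool points.

The relative deviation inequality [1] states that a class of sets with growth function $\Pi$ satisfies
$$\mathbb P\Big(\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>t\Big)\le4\Pi(2n)e^{-nt^2/4}.$$
Since $t\sqrt P\le(P+t^2)/2$, integration gives $\mathbb E\sup_E(P(E)-2P_n(E))\le4(\ln(4\Pi(2n))+1)/n$.

Apply this to the regions where a halfspace $w$ disagrees with $w^*$. They have probability $\theta(w)/\pi$, and $\Pi(2n)\le(2en/d)^d$. Hence
$$\mathbb E\,\theta(\hat w)\le t:=C\,\frac{m+d\ln(en/d)}{n}.$$

A cap of angle $r$ has normalized measure $\int_0^r\sin^{k-1}\big/\int_0^\pi\sin^{k-1}\le r^k$. So if $w'$ is uniform and independent of $\hat w$,
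$$\mathbb E\,e^{-k\angle(\hat w,w')/t}\le\int_0^\infty(xt/k)^ke^{-x}\,dx\le t^k .$$
The Donsker–Varadhan inequality gives $I(w^*;\hat w)\ge-k-k\ln t$. With Lemma A.1, we obtain
$$Dm\ge k\ln\frac{n}{eC\,(m+d\ln(en/d))}.$$
If $Dm\ge k\ln(n/d)$, the theorem follows from (2.1). Otherwise $m+d\ln(en/d)\le(1+1/D)\,d\ln(en/d)$, and substituting this bound proves the theorem. ∎

### A.2 Proof of Theorem 3.2

We use Lemmas 4.5 and 4.6, which are proved in Appendix B. It suffices to choose parameters for which
$$C_\eta\Big(\frac{\ln(1/\delta)}L+\delta M_2\Big)\le\frac{\varepsilon(d-1)\ln K}{D}. \tag{A.1}$$
Indeed, this gives $\mathbb EM\le(1+2\varepsilon)(d-1)\ln(n/d)/D+O(d)$, and we then apply (2.1) and rescale $\varepsilon$.

Fix $K$ as in Lemma 4.5(a). When $d\ge\ln(1/\delta)$ we have $M_2\le(C_K+32K^2)d$. Thus (A.1) holds once we fix a small $\delta\le(4K)^{-4}$ and take $d\ge d_0(\eta,\varepsilon)$.

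For each of the finitely many $d<d_0$, use Lemma 4.5(b). As $K\to\infty$, the left side of (A.1) stays bounded, and $K^{-5}\le(KL)^{-4}$ eventually. So a large fixed $K$ works. ∎

## B Proofs for Section 4

We use two standard facts. The first follows from rotational invariance by induction; see [6, 4].

**Lemma B.1 (Gaussian conditioning).** Let $G$ have i.i.d. standard normal entries. Reveal products $Gv$ or $G^\top q$ one at a time, where each vector is determined by the earlier products and by randomness independent of $G$. Let $P$ and $\Pi$ project onto the orthogonal complements of the vectors $q$ and $v$ used so far. Conditionally on everything revealed, $PG\Pi$ has the law of $PG'\Pi$ for an independent copy $G'$.

For arrays with $N$ rows, write $X\approx\bar X$ if $\|X-\bar X\|_F^2/N\to0$ in probability.

**Lemma B.2.** Suppose $X\approx\bar X$, and the rows of $\bar X$ are i.i.d. with a fixed law. If $\phi$ is bounded and continuous almost everywhere under that law, then $\phi(X)\approx\phi(\bar X)$, where $\phi$ is applied to each row.

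**Proof.** Let $o_r(x)$ be the oscillation of $\phi$ on the open ball of radius $r$ around $x$. Then
$$|\phi(X_i)-\phi(\bar X_i)|^2\le o_r(\bar X_i)^2+4\|\phi\|_\infty^2\|X_i-\bar X_i\|^2/r^2 .$$
Average over $i$, let $N\to\infty$, and then let $r\to0$. ∎

### B.1 Proof of Lemma 4.2

The function $F$ is positive, continuous and at most $C_\eta\varphi$. So $\psi$ is positive, and it is continuous by dominated convergence.

Put $X_\tau=e^\tau x+\sqrt{e^{2\tau}-1}\,Z$ and $H=h\circ p$. Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb EH(X_\tau)=\mathbb E\big[X_\tau H'(X_\tau)+H''(X_\tau)\big].$$
We have $xp'(x)+p''(x)=0$ and $h''(p)=-1/(p(1-p))$, so the right side equals $-\mathbb EF(X_\tau)$. As $\tau\to\infty$, $|X_\tau|\to\infty$ almost surely, and hence $\mathbb EH(X_\tau)\to h(\eta)$. Therefore
$$\int_0^\infty\mathbb EF(X_\tau)\,d\tau=h(p(x))-h(\eta).$$
Integrating over $\mathcal A$ proves the identity.

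Finally, $h(p(x))=h(\eta+(1-2\eta)Q(|x|))$. The first limit follows from $(1-2\eta)h'(\eta)=D$, and the second from $p(0)=1/2$. ∎

### B.2 Proof of Theorem 4.3

**Parameters.** Put $A=(1+\varepsilon)/\mathrm{Info}(\mathcal A)$. By Lemma 4.2 there is $\tau_0$ with $A\int_0^{\tau_0}\psi>1$. Choose a small $\gamma\le1$ with $\tau_0/\gamma$ an integer, and then a large $\nu$, such that
$$A\gamma\sum_{j=0}^{\tau_0/\gamma}\psi(\gamma j)>e^{2\gamma},\qquad\nu\min_{[0,\tau_0]}\psi>e^{2\gamma}. \tag{B.1}$$
These choices do not depend on $K$. Set $T=\lceil\ln(2K)/\gamma\rceil$ and
$$\nu_j=\frac{A\gamma+\nu\,1(j=0)}{\sigma_j},\qquad\alpha=2B\sum_{j<T}\nu_j,\qquad\mathbb P(b=j)=\frac{2B\nu_j}{\alpha}.$$
The width $B$ is fixed below.

**A scalar model.** Take $b,s,\xi,\omega_0,\dots,\omega_{T-1}$ as for one sample point, together with independent standard normals $Z_1,\dots,Z_T,Z'$. Define
$$Z_*=\sum_{j=1}^Ta_jZ_j+\sigma_TZ',\qquad Y=\xi\,\mathrm{sgn}(s+Z_*),\qquad U_t=\frac{Z_*-\sum_{j\le t}a_jZ_j}{\sigma_t^2}.$$
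Define $\bar W_t,\bar S_t,\bar f_t$ by Steps 1 and 2, with $Z_j$ and $Y$ in place of $z_j$ and $y$. Let $E_t=\{b\le t,\ \bar W_b/\sigma_b\in\mathcal A\}$. Let $\mathcal F_t$ be generated by $b$, $s$, the signs $\omega_j$, the variables $Z_1,\dots,Z_t$, and $Y1(E_t)$. These $\sigma$-fields increase with $t$.

The variable $\sigma_tU_t$ is standard normal and independent of $(b,s,\xi,\omega,Z_1,\dots,Z_t)$. Also $Y=\xi\,\mathrm{sgn}(x+\sigma_tU_t)$ with $x=\bar W_t/\sigma_t$. Given $x$, the event $Y=y$ has probability $p(yx)$, and $\mathbb E[\sigma_tU_t1(Y=y)\mid x]=yp'(x)$. Consequently,
$$\bar S_t=\mathbb E[U_t\mid\mathcal F_t],\qquad\sigma_t^2\,\mathbb E\bar S_t^2=\mathbb E\big[1(E_t)F(\bar W_t/\sigma_t)\big]. \tag{B.2}$$

The density of $\bar W_j$, multiplied by $2B$, increases to $1$ as $B\to\infty$. The increment $\bar W_t-\bar W_j$ is an independent $\mathcal N(0,\sigma_j^2-\sigma_t^2)$ variable. By monotone convergence,
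$$\lim_{B\to\infty}\alpha\sigma_t^2\,\mathbb E\bar S_t^2=\sum_{j\le t}\nu_j\sigma_j\,\psi(\gamma(t-j))=\nu\psi(\gamma t)+A\gamma\sum_{j=0}^t\psi(\gamma j).$$
By (B.1), the first term exceeds $e^{2\gamma}$ when $\gamma t\le\tau_0$, and the second does so when $\gamma t\ge\tau_0$. We can therefore fix $B$ such that, for all $t<T$,
$$\alpha\,\mathbb E\bar S_t^2\ge\sigma_{t+1}^{-2}>\alpha\sum_{j\le t}\mu_j^2 .$$
Set $\Delta_t=\mathbb E\bar S_t^2-\sum_{j<t}\mu_j^2$. Then $\Delta_t>\mu_t^2$, so (4.1) is well defined.

**The weights are orthonormal.** We claim that
$$\mathbb E[\bar f_j\bar f_t]=1(j=t),\qquad\mathbb E[\bar f_jU_t]=\mu_j\qquad(j\le t). \tag{B.3}$$
For $j<t$, the centered Gaussian variable $U_t-U_j$ is uncorrelated with $Z_*,Z_1,\dots,Z_j$. It is therefore independent of $\mathcal F_j$.

Assume (B.3) for indices below $t$. By (B.2), $\mathbb E[\bar f_j\bar S_t]=\mathbb E[\bar f_jU_t]=\mathbb E[\bar f_jU_j]=\mu_j$ for $j<t$. Thus $V=\bar S_t-\sum_{j<t}\mu_j\bar f_j$ is orthogonal to the earlier weights, and $\mathbb EV^2=\mathbb E[VU_t]=\Delta_t$. The sign $\omega_t$ is independent of $V$, $U_t$ and the earlier weights. Formula (4.1) now gives (B.3) at $t$.

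**The routine follows the scalar model.** From now on, symbols of the scalar model denote vectors of $N$ i.i.d. copies. They share $b,s,\xi,\omega$ with the actual sample, and $Z_*=Gu/\|u\|$. We construct $Z_1,Z_2,\dots$ inductively so that
$$z_j\approx Z_j\quad\text{and}\quad\langle v_j,u\rangle\to a_j\text{ in probability}. \tag{B.4}$$
In Lemma B.1 we reveal $Gu$ first, followed by the products that the routine computes.

Assume (B.4) for $j\le t$, and note that $Gu\approx Z_*$. The weights $f_0,\dots,f_t$ are bounded functions of a point's variables. They are discontinuous only where $s+\langle g,u\rangle=0$ or $W_b/\sigma_b\in\partial\mathcal A$, and these are null events in the scalar model. So Lemma B.2 gives $f_j\approx\bar f_j$ for $j\le t$. By (B.3) and the law of large numbers,
$$\sqrt N\,q_t\approx\bar f_t,\qquad P_{t+1}U_t\approx U_t-\sum_{j\le t}\mu_jf_j. \tag{B.5}$$

Let $e$ be the unit vector along $u-\sum_{j\le t}\langle v_j,u\rangle v_j$. The norm of this residual tends to $\sigma_t$. By (4.2), $z_j-Gv_j$ lies in the span of $f_0,\dots,f_{j-1}$. Hence $P_tGv_j=P_tz_j$ for $j\le t$, and
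$$P_tGe\approx\sigma_tP_tU_t. \tag{B.6}$$

Let $\Pi$ project onto the orthogonal complement of $u,v_1,\dots,v_t$. The component of $G^\top q_t$ orthogonal to $v_1,\dots,v_t$ is
$$\langle q_t,Ge\rangle\,e+\Pi G^\top q_t .$$
Since $q_t=P_tq_t$, equations (B.3), (B.5) and (B.6) give $\langle q_t,Ge\rangle/\sqrt N\to\sigma_t\mu_t$. By Lemma B.1, the second term is conditionally a standard Gaussian vector in dimension $k-t-1$. Therefore
$$\cot(v_{t+1},e)\to\sqrt\alpha\,\sigma_t\mu_t=\frac{a_{t+1}}{\sigma_{t+1}} .$$
Writing $e'$ for the unit vector along $\Pi G^\top q_t$, we obtain
$$v_{t+1}=\Big(\frac{a_{t+1}}{\sigma_t}+o_P(1)\Big)e+\Big(\frac{\sigma_{t+1}}{\sigma_t}+o_P(1)\Big)e'.$$
In particular $\langle v_{t+1},u\rangle\to a_{t+1}$. These estimates also show that the routine stops early with probability $o(1)$.

The vector $e'$ lies in the range of $\Pi$. By Lemma B.1, applied after $G^\top q_t$ is revealed, $P_{t+1}Ge'=P_{t+1}\zeta$ for a vector $\zeta\sim\mathcal N(0,I_N)$ independent of the past. Here the missing $t+1$ coordinates of $\zeta$ are supplied by auxiliary randomness. Since $t$ is bounded, $P_{t+1}\zeta\approx\zeta$. Substituting (B.5) and (B.6) into (4.2) gives
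$$z_{t+1}\approx Z_{t+1}:=a_{t+1}U_t+\frac{\sigma_{t+1}}{\sigma_t}\,\zeta .$$
In the scalar model, the law of $Z_{t+1}$ given $Z_*,Z_1,\dots,Z_t$ is exactly $\mathcal N(a_{t+1}U_t,\sigma_{t+1}^2/\sigma_t^2)$. So the extended rows are i.i.d. with the correct law, and the induction is complete.

**Accuracy and cost.** By (B.4), $\|\hat u-u\|^2\to1-\sum_ja_j^2=\sigma_T^2\le1/(2K)^2$.

By Lemma B.2 and bounded convergence, the expected number of clean errors divided by $k$ tends to
$$\alpha\,\mathbb E\Big[1(\bar W_b/\sigma_b\in\mathcal A)\,Q(|\bar W_b|/\sigma_b)\Big]\le\sum_{j<T}\nu_j\sigma_j\,\mathrm{Err}(\mathcal A)=(A\gamma T+\nu)\,\mathrm{Err}(\mathcal A).$$
Since $\gamma T\le\ln K+2$, we can take $C_1=\nu+2A$. Dropping the factor $Q$ gives the bound on the number of predictions. ∎

### B.3 Proof of Lemma 4.5

In both parts, an estimate $\hat u$ at scale $r$ gives the output $w'=(w+r\hat u)/\|w+r\hat u\|$. The segment from $w+r\hat u$ to $w+ru$ stays at distance at least $1$ from the origin, so
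$$\theta(w')\le r\|\hat u-u\|. \tag{B.7}$$
We return $w$ instead if the block runs out of suitable points or if $\angle(w,w')>2\rho$. The latter cannot happen when $\theta(w)\le\rho$ and the estimate is accurate. Assume from now on that $\theta(w)\le\rho$.

**(a) Large dimension.** We first estimate $t=\tan\theta(w)/\rho\in[0,2]$. Draw $\lceil\sqrt d\rceil$ local points of width $1$ at scale $\rho$, and predict $\mathrm{sgn}(s)$ on each. The mistake probability is $\eta+(1-2\eta)\int_0^1Q(s/t)\,ds$, which is continuous and strictly increasing on $[0,2]$. Inverting the empirical rate gives $\hat t\in[0,2]$ with $\hat t-t\to0$ in probability as $d\to\infty$, uniformly in $t$.

If $\hat t\le1/(8K)$, return $w$. This fails with probability $o(1)$.

Otherwise, draw a fresh local sample at scale $r=\hat t\rho$. Outside an event of probability $o(1)$, its hidden vector has norm $t/\hat t=1+o(1)$. Apply Theorem 4.3 with accuracy $1/(8K)$, slack $\varepsilon/4$ and $\mathcal A=\{|x|\ge\Gamma\}$. The theorem holds along every sequence, so it holds uniformly over these hidden vectors. By (B.7), $\theta(w')\le\rho/(4K)$ with probability $1-o(1)$.

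Since $\rho/(8K)\le r\le1/8$, a block of $O(d/\rho)$ points suffices with probability $1-o(1)$. There are at most $C_Kd$ predictions, so the exceptional events contribute $o(d)$ clean errors. The expected total is at most
$$(d-1)\Big[(1+\varepsilon/4)\frac{\mathrm{Err}(\mathcal A)}{\mathrm{Info}(\mathcal A)}\ln(8K)+C_1\mathrm{Err}(\mathcal A)+o(1)\Big].$$
By Lemma 4.2, this is at most $M_0$ if we take $\Gamma$, then $K$, and then $d$ large enough.

**(b) Fixed dimension.** Use the scale $r=2\rho$, so that $\|u\|\le1$. We estimate the coordinates $u_j$ of $u$ in an orthonormal basis $(e_j)$, one at a time. Asymptotics in this part refer to $K\to\infty$.

Put $H=\lceil K\ln^3K\rceil$. For $|\tau|\le3$, a *probe at $\tau$* is a fresh point with $\|g-e_j\|+|s+\tau|<1/(2H)$. Its clean label is $\mathrm{sgn}(u_j-\tau)$ whenever $|u_j-\tau|\ge1/(2H)$. Fix a small $\beta\in(0,1-2\eta)$, and set
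$$D_\beta=\mathrm{KL}(1-\eta-\beta\,\|\,\eta),\qquad m=\lceil(1+\beta)\ln H/D_\beta\rceil .$$

*Sweep.* Take one probe at each of $-2,-2+1/H,\dots,2$ in turn, and predict $+1$. Stop as soon as at least $(1-\eta-\beta)m$ of the last $m$ labels are negative, or at the end of the grid. Let $\hat\tau$ be the stopping position.

At most one probe lies strictly within $1/(2H)$ of $u_j$. By the Chernoff bound, the probability that some window of clean-positive probes stops the sweep is at most $5He^{-mD_\beta}\le5H^{-\beta}$. Disjoint windows of clean-negative probes stop it independently, each with probability at least $1-e^{-2\beta^2m}$. So the sweep makes $(1+o(1))m$ clean errors in expectation. Moreover, $|\hat\tau-u_j|\le(m+1)/H$ with probability at least $1-K^{-c}$, for some $c>0$ independent of $K$.

*Confirm.* Put $\Delta=(m+2)/H$. Take $C_\eta\ln K$ probes at $\hat\tau-\Delta$ and predict $+1$. Take as many at $\hat\tau+\Delta$ and predict $-1$. Accept $\hat\tau$ if most labels agree with the prediction in each group.

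If $|\hat\tau-u_j|\le(m+1)/H$, this step makes no clean errors and accepts with probability at least $1-K^{-6}$. If $|\hat\tau-u_j|>2\Delta$, every prediction in one group is a clean error, and the step rejects with probability at least $1-K^{-6}$.

Repeat both steps until acceptance, at most $\lceil7/\min(c,6)\rceil$ times. The expected number of clean errors per coordinate is $(1+o(1))m$, and the final error exceeds $2\Delta$ with probability $O(K^{-6})$. When all coordinates succeed, (B.7) gives
$$\theta(w')\le4\rho\sqrt d\,\Delta\le\frac{\rho}{K\lceil\ln K\rceil}.$$
There are $O(H)\le K^3$ predictions. A pool point is a given probe with probability at least $c_{K,d}\,\rho$, so a block of $O(1/\rho)$ points supplies all probes except with probability $K^{-6}$. Taking $\beta$ small and then $K$ large gives the stated $M_0$ and $\delta$. ∎

### B.4 Proof of Lemma 4.6

Put $\rho_i=K^{-i}$. We need two further procedures.

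*Initialization.* Predict arbitrarily on $N_0=C_\eta(KL)^2(d+\ln(1/\delta))$ fresh points, and normalize the average of $y_ix_i$. The coordinate of this average along $w^*$ is an average of subgaussian variables with mean $(1-2\eta)\sqrt{2/\pi}$. Its orthogonal component is $\mathcal N(0,I_{d-1}/N_0)$. Hence the angle is at most $\rho_1/L$ with probability at least $1-\delta$. We call this procedure *the contraction at scale $\rho_0$*. It needs no assumption on its input.

*Test $(w,\rho,\ell)$.* Let $m=\lceil C_\eta\ln(1/\delta)\rceil$. From a fresh block of $O(m\ell/\rho)$ points, take $m\ell$ points with $\langle x,w\rangle\in[\rho,2\rho]$ and predict $+1$. Pass if the fraction of negative labels is at most $\eta+0.01(1-2\eta)$.

The probability of a clean error on such a point is $Q(\langle x,w\rangle\cot\theta(w))$. It is at least $Q(2)>0.02$ when $\theta(w)>\rho$, and at most $Q(3)<0.002$ when $\theta(w)\le\rho/4$. In all cases it is at most $2\theta(w)/\rho$. Say that the test *errs* if it passes with $\theta(w)>\rho$, rejects with $\theta(w)\le\rho/4$, or runs out of points. By Chernoff bounds, this has probability at most $\delta^\ell$.

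**The learner.** Run epochs $j=1,\dots,J$. Epoch $j$ proceeds as follows.

1. For $i=1,\dots,j-1$, put $\ell=j-i+1$ and save $w^\circ=w$. Repeat the following at most $\ell$ times. Run the test $(w,\rho_i,\ell)$. If it passes, move to the next $i$. Otherwise, replace $w$ by the contraction of $w^\circ$ at scale $\rho_{i-1}$.
2. Replace $w$ by its contraction at scale $\rho_{j-1}$.

After epoch $J$, predict all remaining pool points with $w$.

Reserve a separate block for every possible call. The total size is at most
$$O(d)\sum_{j\le J}\sum_{i\le j}(j-i+1)^2K^i\le C_*dK^J$$
for a constant $C_*\ge1$. Take the largest $J$ with $C_*dK^J\le n$. If no $J\ge1$ qualifies, then $n=O(d)$ and arbitrary predictions suffice. Otherwise $J\le\ln(n/d)/\ln K$ and $\rho_J=O(d/n)$. The running time is $O(nd)$.

**Accuracy.** Suppose step $i$ of an epoch starts with $\theta(w^\circ)\le\rho_{i-1}$, or that $i=1$. The step can end with $\theta(w)>\rho_i$ only if a test errs or all $\ell$ contractions fail. This has probability at most $(\ell+1)\delta^\ell\le(2\delta)^\ell$. Summing over the steps up to $i$, the angle after step $i$ exceeds $\rho_i$ with probability at most $2(2\delta)^\ell$, whatever vector the epoch started with.

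The rest of the epoch moves $w$ by at most $2\sum_{i'\ge i}\rho_{i'}\le3\rho_i$. Thus the angle $\theta_j$ after epoch $j$ satisfies
$$\mathbb P(\theta_j>\rho_j/L)\le2\delta,\qquad\mathbb P(\theta_j>4\rho_i)\le2(2\delta)^{j-i+1}\quad(1\le i<j). \tag{B.8}$$
Since $\theta_j\le4\rho_0$ and $\delta\le(KL)^{-4}$, it follows that, with $C$ absolute,
$$\mathbb E(\theta_j/\rho_j)^4\le L^{-4}+\sum_{\ell\ge1}2(2\delta)^\ell(4K^\ell)^4\le CL^{-4}. \tag{B.9}$$

**Cost of an epoch.** The first epoch makes $O(d)$ predictions. For $j\ge2$, we split the clean errors into three parts.

- The tests up to and including the first rejection use the vector from epoch $j-1$. By (B.9), their expected cost is at most $\sum_{\ell=2}^j2m\ell\,\mathbb E\theta_{j-1}/\rho_{j-\ell+1}\le Cm/L$.

- The first rejection occurs at step $i=j-\ell+1$ with probability at most $\delta^\ell+\mathbb P(\theta_{j-1}>\rho_i/4)$. Using (B.8) and $\rho_i/4\ge4\rho_{i+1}$, this is at most $3(2\delta)^{\max(1,\ell-2)}$. The rest of the epoch then makes at most $\ell^2(C_\eta M_2+m\ell)$ predictions. Summing over $\ell$ gives expected cost at most $C\delta(C_\eta M_2+m)$.

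- If there is no rejection, the last contraction acts on the vector from epoch $j-1$. By (B.8), its expected cost is at most $M_0+2\delta M_1$.

The total is at most $M_0+C_\eta(\ln(1/\delta)/L+\delta M_2)$ per epoch.

**The remaining points.** The final vector depends on the pool, so we need a bound that is uniform in $w$. Let $X$ be the pool matrix, $s_i=\langle x_i,w^*\rangle$, and let $\Theta$ be the diagonal matrix with entries $1(|s_i|>d/n)/|s_i|$. A clean error of $w$ at $x_i$ implies $|\langle x_i,w-w^*\rangle|\ge|s_i|$. Hence every unit vector $w$ has at most
$$\#\{i:|s_i|\le d/n\}+\theta(w)^2\|\Theta X\|^2$$
clean errors on the pool. The first term has expectation at most $d$.

For the second term, $\|\Theta\|\le n/d$. Integrating against the bounded density of $s_i$ shows that $\|\Theta\|_F^2$ has mean $O(n^2/d)$ and variance $O(n^4/d^3)$. The component of $\Theta X$ along $w^*$ has norm at most $\sqrt n$. The orthogonal component is $\Theta G$, where $G$ is a standard Gaussian matrix independent of $\Theta$.

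Chevet's inequality [20] gives $\mathbb E_G\|\Theta G\|\le\|\Theta\|_F+\sqrt d\,\|\Theta\|$. Also $\|\Theta G\|$ is $\|\Theta\|$-Lipschitz in $G$, so Gaussian concentration yields $(\mathbb E\|\Theta X\|^4)^{1/2}=O(n^2/d)$. By Cauchy–Schwarz and (B.9), the second term has expectation $O(\rho_J^2n^2/d)=O(d)$. ∎

### B.5 Proof of Theorem 4.7

Run the construction of Lemma 4.5(a) with $\mathcal A=\{|x|\le\Gamma\}$ and $\Gamma$ small, counting labels instead of clean errors. By Theorem 4.3 and Lemma 4.2, it is a contraction with
$$M_0=(1+\varepsilon/3)\frac{(d-1)\ln K}{\ln2-h(\eta)} .$$
Fix $\delta=\varepsilon/20$. Put $J=\lceil\Lambda/\ln K\rceil$ and $\ell=\lceil C\ln(J+1)\rceil$, with $C$ a large constant.

For $i=1,\dots,J$, contract the previous vector at scale $\rho_{i-1}$ and apply the test $(\cdot,\rho_i,\ell)$ of Appendix B.4 to the result. Retry from the previous vector until the test passes, at most $\ell$ times. The blocks use $O(d\ell^2K^J)=O(d\Lambda/\theta_0)$ points.

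The probability that some level $i$ ends with angle above $\rho_i$ is at most $J(\ell+1)\delta^\ell\le\varepsilon$. The labels requested after such a failure contribute at most $J(\ell+1)\delta^\ell\cdot J\ell\cdot O(d+\ell)=O(d)$ in expectation. A level with an accurate input needs at most $1/(1-2\delta)$ attempts in expectation. Each attempt costs $M_0+O(\ell)$ labels in expectation, except at the first level, where it costs $O(d+\ell)$. Summing over the levels proves the upper bound.

For the lower bound, draw $w^*$ uniformly. Repeat the proof of Lemma A.1 with the observed labels as the record and fair coins as the reference law. Each label contributes $\ln2-h(\eta)$, so
$$I(w^*;w)\le(\ln2-h(\eta))\,\mathbb E[\text{labels}].$$
The event $\theta(w)\le\theta_0$ has probability at least $1-\varepsilon$ under the joint law, and at most $\theta_0^{d-1}$ under the product of the marginals. Data processing gives $I(w^*;w)\ge(1-\varepsilon)(d-1)\Lambda-\ln2$. ∎

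## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Lower bound.** Suppose a learner has $\mathbb EM\le m$ for every target. Let $\mathcal P\subseteq\mathcal H$ be a maximal set with pairwise distances greater than $4m$. Then $|\mathcal P|\ge\mathcal N(4m)$.

Draw the target uniformly from $\mathcal P$. With probability at least $1/2$ we have $M\le2m$, and then the target is the unique element of $\mathcal P$ nearest to the predictions. Fano's inequality and Lemma A.1 give $Dm\ge\frac12\ln|\mathcal P|-\ln2$. Hence
$$\Psi\le4Dm+\ln\mathcal N(4m)\le6Dm+\ln4 ,$$
and (2.1) gives the first inequality. The middle inequality is immediate.

**Upper bound.** We use exponential weights [25] on an optimal cover of radius $r$. Let $L_t(c)$ be the number of mistakes of a labeling $c$ in the first $t$ rounds, and let $c^*$ be the target. In round $t+1$, predict with an element of the cover drawn with probability proportional to $e^{-\lambda L_t(c)/2}$. Define
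$$\Phi_t=\sum_ce^{-\lambda(L_t(c)-L_t(c^*))/2}.$$

A term that agrees with $c^*$ on the next point is unchanged. Any other term is multiplied, in expectation, by
$$(1-\eta)e^{-\lambda/2}+\eta e^{\lambda/2}=2\sqrt{\eta(1-\eta)}=:1-\kappa,\qquad\kappa\ge\frac{(1-2\eta)^2}{2}.$$
So if $q_t$ is the conditional probability of a clean error in this round, the conditional mean of $\Phi_{t+1}/\Phi_t$ is $1-\kappa q_t$. Jensen's inequality gives $\mathbb E\ln\Phi_n\le\ln\mathcal N(r)-\kappa\,\mathbb EM$.

The cover contains an element within distance $r$ of $c^*$, so $\mathbb E\ln\Phi_n\ge-Dr/2$. Optimizing over $r$ gives $\kappa\,\mathbb EM\le\Psi$. Therefore $\mathrm{Reg}=(1-2\eta)\,\mathbb EM\le2\Psi/(1-2\eta)$. ∎
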